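\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\eps}{\varepsilon}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\FAIL}{\ensuremath{\mathtt{FAIL}}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Fast Covariance-Aware Private Mean Estimation\\ Without Stable Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Brown, Hopkins, and Smith on fast, differentially private estimation of a subgaussian mean in Mahalanobis distance, with the same sample complexity, error bound, and running time.

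The original proof builds stable reweightings of the data, one for the covariance and one for the mean, and guards them with a private test. Our algorithm draws one outlier-free subset at random, with a probability that decays exponentially in the number of points left out, and releases a noisy mean of that subset. The subsets available on adjacent inputs may differ in many points, but each extra point raises the weight of a subset by enough to pay for its effect on the output. The privacy proof consists of this cancellation, two elementary facts about leverage scores, and a comparison of two univariate Gaussians.
\end{abstract}

\section{Introduction}

This paper concerns private estimation of a mean when nothing is known about the location, scale, or shape of the distribution. For positive definite $\Sigma$, write $\norm{v}_\Sigma=\norm{\Sigma^{-1/2}v}_2$.

\begin{problem}[Covariance-Aware Mean Estimation]\label{prob:main}
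The input is $n$ independent draws from a subgaussian distribution on $\bbR^d$ whose mean $\mu$ and covariance $\Sigma\succ0$ are unknown. Find $\tilde\mu$ with $\norm{\tilde\mu-\mu}_\Sigma\le\alpha$.
\end{problem}

\begin{definition}[Differential Privacy]
Data sets $x,x'\in(\bbR^d)^n$ are \emph{adjacent} if they differ in one index. An algorithm $\cA$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[\cA(x)\in F]\le e^\eps\Pr[\cA(x')\in F]+\delta$ for all adjacent $x,x'$ and all events $F$.
\end{definition}

Brown, Gaboardi, Smith, Ullman, and Zakynthinou~\cite{BGSUZ} solved Problem~\ref{prob:main} privately with a number of samples linear in $d$, but in exponential time. Brown, Hopkins, and Smith~\cite{BHS} (henceforth ``BHS'') obtained nearly the same sample complexity in about the time needed to form the empirical covariance. We reprove their theorem with a different algorithm.

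\begin{theorem}[Informal, see Theorem~\ref{thm:main}]
Algorithm~1 is $(\eps,\delta)$-differentially private, and it solves Problem~\ref{prob:main} with high probability once
\[
n\gtrsim \frac d{\alpha^2}+\frac{d\sqrt{\log1/\delta}}{\alpha\eps}+\frac{d\log1/\delta}{\eps}.
\]
Its running time is $\tilde O(nd^{\omega-1}+nd/\eps)$, where $\omega$ is the exponent of matrix multiplication.
\end{theorem}

\subsection{Our Techniques}

\paragraph{Background: Good Subsets}
For $S\subseteq[n]$, let $P_S$ be the Gaussian centered at the mean of the points in $S$, with covariance a small multiple of theirs. If $S$ is \emph{good}, meaning that it has no outliers relative to its own covariance, then deleting a point changes the probabilities under $P_S$ by about a factor $e^{\gamma}$, where $\gamma\approx\eps$~\cite{BGSUZ}. The difficulty is in choosing $S$. Changing one input point can set off a cascade of outlier removals, and so change the largest good subset in many places. BHS smooth out the cascade by averaging over many outlier thresholds, and then prove that the resulting fractional weights are stable.

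\paragraph{Paying for Instability}
We leave the cascade alone. Let $S_0\subseteq S_1\subseteq\cdots$ be the largest good subsets for increasingly lenient thresholds. We choose level $\ell$ with probability proportional to $e^{-\gamma(\ell+n-|S_\ell|)}$ and release a draw from $P_{S_\ell}$. The level itself stays hidden.

On an adjacent input, the set at level $\ell+1$ contains all of $S_\ell$ except perhaps the changed point. Suppose it has $j$ further points. They can shrink the probability of an output event by a factor $e^{\gamma j}$. They also enlarge the weight of the level by $e^{\gamma j}$. These factors cancel, so the output probabilities on the two inputs can be compared term by term, however large $j$ is. Failure is one more option in the same random choice, and needs no separate test.

\paragraph{One Filter for Both Parameters}
We define outliers by the leverage scores of the vectors $(1,x_i)$. Such a score measures distance from the subset's own mean in the subset's own covariance, so one notion of goodness controls both. Moreover, deleting a point moves the mean and the covariance along the same single direction. The only Gaussian calculation in the privacy proof is therefore one-dimensional.

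\subsection{Comparison with the Original Proof}

From BHS we keep the largest good subsets, the greedy method for finding them, and the observation that changing a point costs one step in the threshold. We reprove these in Lemmas~\ref{lem:time} and~\ref{lem:good}. We do not need their fractional weights or the goodness, stability, and identifiability lemmas for those weights. We also do without sample pairing, the separate mean estimator with its cores and random reference set, the two score functions, propose-test-release, and the trace-norm comparison of multivariate Gaussians. The only results we import are the concentration inequalities in Appendix~\ref{app:prelim}, and these are used only for accuracy.

Our absolute constants are larger than theirs. We do not revisit their further results on covariance estimation.

\subsection{Related Work}

\paragraph{Covariance-Aware Estimation}
Shaping the noise by the empirical covariance of a good data set is due to~\cite{BGSUZ}. Concurrently with BHS, Duchi, Haque, and Kuditipudi~\cite{DHK} gave a fast algorithm that also has separate stable estimators for the two parameters; it needs $n\gtrsim d\log^2(1/\delta)/\eps^2$. Later work on regression~\cite{ISSP} and on sampling~\cite{IKM,ZYE} builds on the stable weights and private test of BHS. Appending a constant coordinate is classical in regression, and Zare Moayedi, Yassaee, and Ebrahimi~\cite{ZYE} use it to hold the weighted mean and scatter in one matrix.

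\paragraph{Choosing a Subset Privately}
Our selection rule has the form of the exponential mechanism~\cite{MT}, although the selected level is not itself private. Kohli and Laskowski~\cite{KL} privatize black-box functions using large stable subsets and a randomized subset size. Linder, Raskhodnikova, Smith, and Steinke~\cite{LRSS} improve on this, using the fact that a Lipschitz set function becomes monotone when a multiple of $|S|$ is added to it. Our cancellation is that device applied to the logarithm of an output probability.

\section{Main Result and Analysis}

\begin{theorem}[Main Theorem]\label{thm:main}
Let $\eps,\beta\in(0,1)$, $\delta\in(0,\eps/10]$, and $n,d\in\mathbb N$. There are absolute constants $K_1,K_2,K_3$ for which Algorithm~1 has the following properties.
\begin{itemize}
\item It is $(\eps,\delta)$-differentially private for every $\lambda_0\ge1$.
\item Let the input be i.i.d.\ from a subgaussian distribution with parameter $K$, mean $\mu$, and covariance $\Sigma\succ0$. Let $\lambda_0=K_1K^2(d+\log(n/\beta))$, and suppose
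\begin{align}
n&\ge K_2K^2\,\frac{\log1/\delta}{\eps}\Bigl(d+\log\frac{K\log1/\delta}{\eps\beta}\Bigr),\label{eq:n}\\
n&\ge K_2K^2\log K\,\bigl(d+\log(1/\beta)\bigr).\label{eq:nK}
\end{align}
Then with probability at least $1-\beta$ the output $\tilde\mu$ satisfies
\[
\norm{\tilde\mu-\mu}_\Sigma\le K_3K\Biggl(\sqrt{\frac{d+\log1/\beta}{n}}+\frac{(d+\log(n/\beta))\sqrt{\log1/\delta}}{\eps n}\Biggr).
\]
\item It uses one product $A^TA$ and one product $AB$, with $A\in\bbR^{n\times d}$ and $B\in\bbR^{d\times d}$, one $d\times d$ inversion, and $O(nd\log(1/\delta)/\eps)$ further operations.
\end{itemize}
Condition~\eqref{eq:nK} entails no loss. If $K\le1/\delta$, it follows from~\eqref{eq:n}. If $K>1/\delta$, the mean of $\lfloor n/K\rfloor$ randomly chosen input points has all three properties under~\eqref{eq:n} alone.
\end{theorem}

BHS state only condition~\eqref{eq:n}. For very large $K$ their algorithm also needs a condition like~\eqref{eq:nK}; Appendix~\ref{app:largeK} shows this and proves the last sentence of the theorem. The three main claims are Lemmas~\ref{lem:privacy}, \ref{lem:accuracy}, and~\ref{lem:time}.

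Throughout we use the parameters
\[
\gamma=\frac\eps8,\qquad \eta=\frac\delta2,\qquad L=\log\frac1{\gamma\eta},\qquad
k=\Bigl\lceil\frac{3L}{\gamma}\Bigr\rceil,\qquad R=\frac n{\lambda_0},\qquad
\sigma^2=\frac{800L}{\gamma^2n^2R}.
\]
Since $\delta\le\eps/10$, we have $5\le L\le3\log(1/\delta)$. Put $z_i=(1,x_i)\in\bbR^{d+1}$, and for nonempty $S\subseteq[n]$ define
\[
A_S=\sum_{i\in S}z_iz_i^T,\quad \mu_S=\frac1{|S|}\sum_{i\in S}x_i,\quad
C_S=\sum_{i\in S}(x_i-\mu_S)(x_i-\mu_S)^T,\quad P_S=\cN(\mu_S,\sigma^2C_S).
\]

\begin{definition}[Good Subset]
For $r>0$, a set $S$ is \emph{$r$-good} if $A_S\succ0$ and every $i\in S$ has \emph{leverage} $z_i^TA_S^{-1}z_i\le1/r$. The last inequality is equivalent to $r\,z_iz_i^T\preceq A_S$.
\end{definition}

An invertible affine map of the data acts linearly on the $z_i$. It therefore preserves all leverages, and it carries each $P_S$ to the corresponding distribution for the new data. Translating $\mu_S$ to the origin makes $A_S=\mathrm{diag}(|S|,C_S)$, so $A_S\succ0$ exactly when $C_S\succ0$, and then
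\begin{equation}\label{eq:lev}
z_i^TA_S^{-1}z_i=\frac1{|S|}+\norm{x_i-\mu_S}_{C_S}^2 .
\end{equation}
A union of $r$-good sets is $r$-good (Lemma~\ref{lem:good}). So if any $r$-good set exists, there is a largest one, and it contains all the others.

\begin{center}
\fbox{\begin{minipage}{0.93\textwidth}
\textbf{Algorithm 1:} Private Mean Estimation, $\cA(x)$

\smallskip
\textbf{Input:} data set $x\in\bbR^{n\times d}$; privacy parameters $\eps,\delta$; outlier threshold $\lambda_0\ge1$.
\begin{enumerate}
\item If $R<8k$, return \FAIL.
\item For each \emph{level} $\ell=0,1,\dots,2k$, let $S_\ell$ be the largest $(R-\ell)$-good set, or $\emptyset$ if there is none. The \emph{cost} of the level is $c_\ell=\ell+n-|S_\ell|$.
\item The \emph{options} are the levels of cost at most $2k$. Unless $S_0=[n]$, there is one more option, \FAIL, of cost $k$.
\item Choose an option with probability proportional to its \emph{weight} $e^{-\gamma\cdot\mathrm{cost}}$. If it is level $\ell$, return $\tilde\mu\sim P_{S_\ell}$. Otherwise return \FAIL.
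\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Privacy Analysis}

Step~1 does not look at the data, so here and in Section~\ref{sec:good} we assume $n\ge R\ge8k$. Fix adjacent data sets $x,x'$, and use primes for quantities computed from $x'$. We add $\eta$ to every probability, which turns approximate indistinguishability into a purely multiplicative relation. The following lemma, proved in Section~\ref{sec:good}, is the cancellation described in the introduction.

\begin{lemma}[Shifting One Level]\label{lem:shift}
If $c_\ell\le2k-2$, then level $\ell+1$ is an option for $x'$, and every event $F$ satisfies
\[
e^{-\gamma c_\ell}\bigl(P_{S_\ell}(F)+\eta\bigr)\le
e^{3\gamma}\cdot e^{-\gamma c'_{\ell+1}}\bigl(P'_{S'_{\ell+1}}(F)+\eta\bigr).
\]
\end{lemma}

\begin{lemma}[Main Privacy Claim]\label{lem:privacy}
Algorithm~1 is $(\eps,\delta)$-differentially private.
\end{lemma}

\begin{proof}
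Let $Z$ be the total weight of the options for $x$. Every input has an option of cost $0$ or $k$, so $Z,Z'\ge e^{-\gamma k}$. For an event $F\subseteq\bbR^d\cup\{\FAIL\}$, put
\[
M(F)=Z\cdot\bigl(\Pr[\cA(x)\in F]+\eta\bigr)
=\sum_{\text{options }o}e^{-\gamma\cdot\mathrm{cost}(o)}\bigl(\Pr[\cA(x)\in F\mid o]+\eta\bigr).
\]
Match each level $\ell$ of cost at most $2k-2$ with level $\ell+1$ of $x'$. Match \FAIL\ with \FAIL\ if both inputs have that option. No option of $x'$ is used twice, so by Lemma~\ref{lem:shift} the matched terms sum to at most $e^{3\gamma}M'(F)$.

Each unmatched option of $x$ has weight at most $e^{-\gamma(k-1)}Z'$. For a level, this holds because its cost is at least $2k-1$. For \FAIL, it holds because then $S'_0=[n]$ and $Z'\ge1$. The unmatched terms therefore sum to at most
\[
(1+\eta)(2k+2)e^{-\gamma(k-1)}Z'\le\frac{10L}{\gamma}\,e^{-3L}Z'\le e^{-L}Z'=\gamma\eta Z'\le\gamma M'(F),
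\]
where we used $2k+2\le8L/\gamma$ and $(1+\eta)e^\gamma\le5/4$, and then $L\le e^L$ and $10/\gamma\le e^L$.

Thus $M(F)\le(e^{3\gamma}+\gamma)M'(F)\le e^{4\gamma}M'(F)$. Exchanging $x$ with $x'$ and taking $F$ to be the whole output space gives $Z'\le e^{4\gamma}Z$. Hence
\[
\Pr[\cA(x)\in F]+\eta=\frac{M(F)}Z\le e^{8\gamma}\frac{M'(F)}{Z'}=e^\eps\bigl(\Pr[\cA(x')\in F]+\eta\bigr).
\]
Since $(e^\eps-1)\eta\le\delta$, the lemma follows.
\end{proof}

\subsection{Accuracy Analysis}

If step~1 passes and $[n]$ is $R$-good, then every $S_\ell$ equals $[n]$ and \FAIL\ is not an option. The output is then $\mu_{[n]}+\sigma C_{[n]}^{1/2}g$ with $g\sim\cN(0,\bbI)$. As in BHS, it remains to check that subgaussian samples are good and that this noise is small.

\begin{lemma}[Main Accuracy Claim]\label{lem:accuracy}
The second item of Theorem~\ref{thm:main} holds.
\end{lemma}

\begin{proof}
We take $K_1$ large, and then $K_2$ large in terms of $K_1$. Let $Q=K^2\log(1/\delta)/\eps$. For a constant $c$ depending only on $K_1$,
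\[
8k\lambda_0\le cQ\bigl(d+\log(n/\beta)\bigr)\le \frac n2+cQ\bigl(d+\log(2cQ/\beta)\bigr)\le n,
\]
by the inequality $\log n\le n/(2cQ)+\log(2cQ)$ and by~\eqref{eq:n}. So step~1 passes.

By affine equivariance, assume $\mu=0$ and $\Sigma=\bbI$. Write $\bar x=\mu_{[n]}$ and $D=d+\log(1/\beta)$. By Fact~\ref{fact:norm}, and by Fact~\ref{fact:cov} with~\eqref{eq:nK}, the following hold together with probability at least $1-\beta$:
\[
\max_i\norm{x_i}_2^2\lesssim K^2(D+\log n),\qquad
\norm{\bar x}_2^2\lesssim\frac{K^2D}n,\qquad
\norm g_2^2\lesssim D,\qquad
\frac n2\bbI\preceq\sum_ix_ix_i^T\preceq2n\bbI .
\]
By~\eqref{eq:n} we then have $\norm{\bar x}_2^2\le1/4$, so $\frac n4\bbI\preceq C_{[n]}\preceq2n\bbI$. By~\eqref{eq:lev}, each leverage is at most $(1+4\norm{x_i-\bar x}_2^2)/n\le\lambda_0/n$. Hence $[n]$ is $R$-good, and
\[
\norm{\tilde\mu}_2\le\norm{\bar x}_2+\sigma\sqrt{2n}\,\norm g_2
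\lesssim K\sqrt{\frac Dn}+\frac{\sqrt{\lambda_0D\log1/\delta}}{\eps n}.
\]
Finally, $\sqrt{\lambda_0D}\lesssim K(d+\log(n/\beta))$.
\end{proof}

\subsection{Running Time}

We follow the implementation of BHS and, as in their proof, count arithmetic operations and Gaussian draws without tracking numerical precision.

\begin{lemma}\label{lem:time}
The third item of Theorem~\ref{thm:main} holds.
\end{lemma}

\begin{proof}
Center the data, so that $A_{[n]}=\mathrm{diag}(n,x^Tx)$. If $n\le d$ or $x^Tx$ is singular, no set is good and we return \FAIL. Otherwise compute $x^Tx$, its inverse, and $x(x^Tx)^{-1}$. These give all leverages $h_i$ in $O(nd)$ further operations.

Start from $S=[n]$. For $\ell=2k,2k-1,\dots,0$ in turn, delete points of leverage greater than $1/(R-\ell)$ from $S$, one at a time, until none remains. As long as $S\supseteq S_\ell$ we have $A_S\succeq A_{S_\ell}$, so no point of $S_\ell$ is deleted. When the stage ends, $S$ is $(R-\ell)$-good, so $S=S_\ell$. This set contains $S_{\ell-1}$, as the next stage requires. Stop early if $A_S$ becomes singular or more than $2k$ points have been deleted, since then neither the current level nor any lower one is an option.

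To delete $j$, let $v=A_S^{-1}z_j$. The new matrix is singular exactly when $h_j=1$. Otherwise, by the Sherman--Morrison formula, the inverse increases by $vv^T/(1-h_j)$ and each $h_i$ increases by $(z_i^Tv)^2/(1-h_j)$. This takes $O(nd)$ operations per deletion and $O(knd)$ in all. To sample from $P_S$ in $O(nd)$ operations, return $\mu_S+\sigma\sum_{i\in S}g_i(x_i-\mu_S)$ in the original coordinates, with independent $g_i\sim\cN(0,1)$.
\end{proof}

\section{Good Subsets on Adjacent Data Sets}\label{sec:good}

It remains to prove Lemma~\ref{lem:shift}. We use two lemmas about a single data set. The first is due to BHS, who state it for paired differences instead of the vectors $z_i$.

\begin{lemma}\label{lem:good}
A union of $r$-good sets is $r$-good. Deleting $j<r$ points from an $r$-good set leaves an $(r-j)$-good set.
\end{lemma}

\begin{proof}
The first claim holds because $A_S$ increases with $S$ in the semidefinite order. For the second, let $I$ be what remains of the $r$-good set $S$. Each deleted term $z_iz_i^T$ is at most $A_S/r$, so $A_I\succeq(1-j/r)A_S$. The right side is positive definite and dominates $(r-j)z_iz_i^T$ for every $i\in I$.
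\end{proof}

\begin{lemma}[Deleting One Point]\label{lem:one}
Let $S$ be $(R/2)$-good with $|S|\ge n-2k$, and let $I$ be $S$ with one point deleted. For every event $F$, the numbers $P_S(F)+\eta$ and $P_I(F)+\eta$ are within a factor $e^\gamma$ of each other.
\end{lemma}

\subsection{The Extra Points Pay for Themselves (Proof of Lemma~\ref{lem:shift})}

\begin{proof}
Let $x$ and $x'$ differ in index $i^*$, and put $I=S_\ell\setminus\{i^*\}$. Then
\begin{equation}\label{eq:I}
\ell+1+n-|I|\le c_\ell+2\le2k .
\end{equation}
In particular $S_\ell\ne\emptyset$, so $I$ is $(R-\ell-1)$-good for $x$ by Lemma~\ref{lem:good}. The two data sets agree on $I$. Hence $P_I=P'_I$, and $I$ is also $(R-\ell-1)$-good for $x'$, which gives $I\subseteq S'_{\ell+1}$. Let $j=|S'_{\ell+1}\setminus I|$. By~\eqref{eq:I},
\begin{equation}\label{eq:cost}
c'_{\ell+1}=\ell+1+n-|I|-j\le c_\ell+2-j\le 2k,
\end{equation}
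so level $\ell+1$ is an option for $x'$.

Move from $S_\ell$ to $I$ by deleting at most one point of $x$, and then from $I$ to $S'_{\ell+1}$ by adding $j$ points of $x'$, one at a time. By~\eqref{eq:I}, every set on the way has at least $n-2k$ points. By Lemma~\ref{lem:good}, applied to $S_\ell$ and to $S'_{\ell+1}$, each is $(R-\ell-1-j)$-good for its data set. Since $j\le n-|I|$, inequality~\eqref{eq:I} also gives $\ell+1+j\le2k\le R/2$. So Lemma~\ref{lem:one} applies at every step, and
\[
P_{S_\ell}(F)+\eta\le e^{\gamma(1+j)}\bigl(P'_{S'_{\ell+1}}(F)+\eta\bigr).
\]
By~\eqref{eq:cost}, $e^{-\gamma c_\ell}\le e^{\gamma(2-j)}e^{-\gamma c'_{\ell+1}}$. Multiplying these two inequalities proves the lemma.
\end{proof}

\subsection{One Point Changes One Direction (Proof of Lemma~\ref{lem:one})}

\begin{proof}
Choose affine coordinates in which $\mu_S=0$, $C_S=\bbI$, and the deleted point is $ae_1$. With $s=|S|$,
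\[
\mu_I=-\frac{a}{s-1}\,e_1,\qquad C_I=\bbI-t\,e_1e_1^T,\qquad\text{where } t=\frac{s\,a^2}{s-1}.
\]
So $P_S$ and $P_I$ are product measures that differ only in the first coordinate. After division by $\sigma$, that coordinate has law $\cN(0,1)$ under $P_S$ and $\cN(m,1-t)$ under $P_I$, where $m=-a/((s-1)\sigma)$.

By~\eqref{eq:lev}, $a^2\le\frac2R-\frac1s\le\frac2R\bigl(1-\frac1s\bigr)$. Also $s-1\ge n/2$, because $n\ge8k$. Therefore
\[
t\le\frac2R\le\frac1{4k}\le\frac{\gamma}{10L},\qquad
|m|\le\frac{2\sqrt{2/R}}{n\sigma}=\frac{\gamma}{10\sqrt L}.
\]
At any $u$ with $|u|\le2\sqrt L$, the logarithm of the ratio of the two densities has absolute value
\[
\Bigl|\frac12\log(1-t)+\frac{tu^2-2um+m^2}{2(1-t)}\Bigr|
\le t+tu^2+2|um|+m^2\le5Lt+5\sqrt L\,|m|\le\gamma .
\]
Both laws have variance at most $1$ and mean at most $0.1\sqrt L$ in absolute value. So each gives the region $|u|>2\sqrt L$ probability at most $2e^{-1.9^2L/2}\le e^{-L}=\gamma\eta$. It follows that
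\[
P_S(F)+\eta\le e^\gamma P_I(F)+(1+\gamma)\eta\le e^\gamma\bigl(P_I(F)+\eta\bigr),
\]
and likewise with $S$ and $I$ exchanged.
\end{proof}

\appendix

\section{Preliminaries}\label{app:prelim}

Logarithms are natural, $\lesssim$ hides absolute constants, and $\preceq$ is the semidefinite order. Let $\norm X_{\psi_2}=\inf\{t>0:\bbE e^{X^2/t^2}\le2\}$. A random vector $y$ with mean $\mu$ and covariance $\Sigma$ is \emph{subgaussian with parameter $K$} if $\norm{\langle y-\mu,v\rangle}_{\psi_2}\le K\sqrt{v^T\Sigma v}$ for all $v$. When $\Sigma\ne0$, Jensen's inequality forces $K>1.2$. Gaussians have $K=O(1)$.

In both facts below, $y_1,\dots,y_n\in\bbR^d$ are independent and subgaussian with parameter $K$, mean $0$, and covariance $\bbI$.

\begin{fact}[Concentration of Norm]\label{fact:norm}
With probability at least $1-\beta$, we have $\norm{n^{-1/2}\sum_iy_i}_2^2\lesssim K^2(d+\log(1/\beta))$.
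\end{fact}

This is the subgaussian Hoeffding inequality~\cite[Section~2.6]{V}, with a union bound over a $\frac12$-net of the unit sphere of size at most $5^d$. The case $n=1$ bounds a single vector.

\begin{fact}[{Concentration of Covariance; \cite[Corollary~1.2]{JLPY} for the unit sphere}]\label{fact:cov}
For $u\ge0$, with probability at least $1-3e^{-u^2}$, every unit vector $v$ satisfies
\[
\Bigl|\Bigl(\sum_i\langle y_i,v\rangle^2\Bigr)^{1/2}-\sqrt n\Bigr|\lesssim K\sqrt{\log K}\,\bigl(\sqrt d+u\bigr).
\]
\end{fact}

\section{Deferred Proof: Very Large Subgaussian Parameters}\label{app:largeK}

\paragraph{Why the Case Arises}
The covariance bound used by BHS has error $K^2\sqrt{(d+\log1/\beta)/n}$, so their proof implicitly needs $n\gtrsim K^4(d+\log1/\beta)$. This is stronger than~\eqref{eq:nK}. Some such condition is necessary, both for their algorithm and for Algorithm~1, as the scaled Bernoulli example of~\cite{JLPY} shows. Let $d=1$, and let each sample be $\pm p^{-1/2}$ with probability $p/2$ each and $0$ otherwise, so that $K^2=1/(p\log(1+1/p))$. Fix $\eps$ and $\delta$, and let $\beta=p\to0$. Then~\eqref{eq:n} holds for some $n=O(1/p)$. With probability $\Omega(1)$ all $n$ samples are zero, and both algorithms fail.

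\begin{proof}[Proof of the last sentence of Theorem~\ref{thm:main}]
Let $K>1/\delta$. Return the mean of a uniformly random set of $N=\lfloor n/K\rfloor$ input points, or \FAIL\ if $N=0$. This takes $O(nd)$ operations. Any given point is used with probability less than $\delta$, so the estimator is $(0,\delta)$-differentially private.

For accuracy, assume $\mu=0$ and $\Sigma=\bbI$. Put $D=d+\log(1/\beta)$ and $t=\sqrt{D/n}$. Condition~\eqref{eq:n} gives $t\le1/K$ and $N\ge n/(2K)$. For a unit vector $v$ and $X=\langle x_1,v\rangle$, the inequality $e^y\le1+y+y^2e^{|y|}$ and H\"older's inequality give
\[
\bbE e^{tX}\le1+t^2\norm X_{L^2}\norm X_{L^4}\norm{e^{|X|/K}}_{L^4}\le e^{cKt^2}
\]
for an absolute constant $c$. Since $NKt^2\le D$, Markov's inequality shows that a sum of $N$ independent copies of $X$ exceeds $(c+2)\sqrt{nD}$ with probability at most $e^{-2D}\le5^{-d}\beta$. By a union bound over a $\frac12$-net, with probability at least $1-\beta$ the error is at most $2(c+2)\sqrt{nD}/N\lesssim K\sqrt{D/n}$.
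\end{proof}

\end{document}
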